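\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\mc}{\mathcal}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\renewcommand\qedsymbol{$\blacksquare$}

\title{Approximation Thresholds for the Optimal Length of Pliable Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In pliable index coding (PICOD), a server broadcasts coded symbols so that each of $n$ clients recovers some message that it lacks. Known polynomial-time algorithms use $\mc O(\log^2 n)$ transmissions, or at most $\Delta$ transmissions, where $\Delta$ is the maximum degree of the hypergraph of request-sets. We show that, unless P${}={}$NP, neither the order of the first guarantee nor the value of the second (for $\Delta\geq3$) can be improved, even on problems whose optimal length is an absolute constant. First, it is NP-hard to distinguish problems solvable with $8$ transmissions from problems that need $\Omega(\log^2 n)$. Thus, if P${}\neq{}$NP, the best approximation ratio for PICOD is $\Theta(\log^2 n)$. The previous hardness factor was $\Omega(\log\log n)$, for linear codes and under a stronger assumption. Second, for every fixed $\Delta\geq 3$, it is NP-hard to distinguish optimal length at most $2$ from optimal length $\Delta$ on hypergraphs of maximum degree at most $\Delta$. We give an algorithm that attains the resulting ratio $\Delta/2$ for every fixed $\Delta\geq128$. The lower bounds hold for nonlinear codes over all finite fields.
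\end{abstract}

\section{Introduction}
\textit{Pliable index coding (PICOD)} was proposed by Brahma and Fragouli \cite{BF} as a relaxation of index coding \cite{BK}. A server holds a list of messages, and each of $n$ clients already knows some of them. The messages that a client lacks form its \textit{request-set}, and the client is content with any one of these. The request-sets are the edges of a hypergraph $\ch$ on the messages. We write $\beta(\ch)$ for the least number of broadcast symbols that satisfies all clients. Computing the optimal length is NP-hard \cite{BF}, so the natural question is how close to it an efficient algorithm can come.

The known algorithms have guarantees that make no reference to $\beta(\ch)$. Song and Fragouli \cite{SF16,SF18} find a code of length $\mc O(\log^2n)$ in deterministic polynomial time. Krishnan, Mathew and Kalyanasundaram \cite{KMK} obtain length $\mc O(\log^2\Gamma)$ with a randomized algorithm, when every edge meets at most $\Gamma$ others. Tulasi Sowjanya, Subramanian and Krishnan \cite{TSK} give a greedy algorithm whose length is at most the maximum degree $\Delta(\ch)$. They also bound $\beta(\ch)$ from below by the \textit{nesting number} $\eta(\ch)$, a notion broadened in \cite{TK}. Their work, which is our starting point, asks whether efficient algorithms can achieve shorter lengths, and whether finer hypergraph parameters give better bounds. In connection with the case $\Delta(\ch)\leq3$, it also asks whether the feasibility of length $2$ can be tested in polynomial time.

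Much less is known about the limits of such algorithms. To our knowledge, the strongest inapproximability factor for PICOD is $\Omega(\log\log n)$ \cite[Theorem 2]{SF16}. It concerns linear codes over a fixed field and assumes $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\mc O(\log\log n)})$. It is derived from the $\Omega(\log n)$ hardness of radio broadcast due to Elkin and Kortsarz \cite{EK04}. For radio broadcast, an $\Omega(\log^2n)$ worst-case bound \cite{ABLP} and an additive $\Omega(\log^2 n)$ hardness result \cite{EK05} are also known. Radio schedules, however, correspond to codes in which each client decodes from a single transmitted sum, so these bounds do not apply to general PICOD schemes.

In this work we determine the approximability of PICOD in terms of both $n$ and the maximum degree. Section \ref{sec:model} sets up the model and our tools. In Section \ref{sec:embed}, we show that the freedom of the clients to choose a message can be taken away. Every index coding problem with at most $2^D$ clients embeds in a PICOD problem with $2^{\mc O(D)}$ clients, and the optimal length is preserved exactly as long as it is at most $D^2$ (Theorem \ref{thm:embed}). In Section \ref{sec:n}, we use this embedding to prove that it is NP-hard to distinguish
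\[
\beta(\ch)\leq 8\qquad\text{from}\qquad\beta(\ch)\geq c\log^2n,
\]
where $c>0$ is an absolute constant (Theorem \ref{thm:n}). So the algorithm of \cite{SF16} has an approximation ratio of optimal order, unless P${}={}$NP. In Section \ref{sec:delta}, we prove for each fixed $\Delta\geq3$ that, given $\Delta(\ch)\leq\Delta$, it is NP-hard to distinguish
\[
\beta(\ch)\leq 2\qquad\text{from}\qquad\beta(\ch)=\Delta
\]
(Theorem \ref{thm:delta}). Hence, unless P${}={}$NP, the guarantee of the greedy algorithm of \cite{TSK} cannot be lowered by even one transmission on problems that need only two. We then handle the problems with $\beta(\ch)=1$ by a separate algorithm (Theorem \ref{thm:alg}). This shows that the approximation threshold is exactly $\Delta/2$ for every fixed $\Delta\geq128$. Section \ref{sec:disc} draws a consequence for converse bounds such as $\eta(\ch)$ and lists what remains open.

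\textit{Notation:} We write $[k]=\{1,\dots,k\}$. The symbols $\log$ and $\ln$ denote logarithms to the bases $2$ and $e$. For a set $S$ of message indices, $b_S=(b_v)_{v\in S}$. The degree of a vertex of a hypergraph is the number of edges containing it.

\section{System Model and Preliminaries}
\label{sec:model}
The server holds messages $b_v\in\mathbb F_q$, $v\in\cv$, and we identify a message with its index. It is convenient to use a model that contains both PICOD and index coding.

\begin{definition}
A \emph{restricted problem} $\cp$ on $\cv$ is a finite family of clients. A client $c$ is given by sets $\emptyset\neq T_c\subseteq R_c\subseteq\cv$. It knows $b_{\cv\setminus R_c}$ and accepts any message of $T_c$.
\end{definition}

PICOD is the case $T_c=R_c$ for all $c$, and the problem is then identified with the hypergraph $\ch$ whose edges are the sets $R_c$. Index coding is the case $|T_c|=1$. A related model with graded preferences is studied in \cite{BOSV}.

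Let $X=X(b_\cv)\in\mathbb F_q^\ell$ be any function of the messages. We call $v\in S$ \textit{decodable in $S$} if $b_v$ is a function of $X$ and $b_{\cv\setminus S}$. A \textit{decoding choice} $d$ assigns a message $d(c)\in T_c$ to each client. We call $X$ a \textit{scheme of length $\ell$} if, for some decoding choice, $d(c)$ is decodable in $R_c$ for every $c$. The least length is $\beta_q(\cp)$, and $\beta(\cp)=\min_q\beta_q(\cp)$. Our constructions may list a client several times, which does not affect these quantities.

A \textit{sum scheme} transmits $\sum_{v\in A_i}b_v$ for sets $A_1,\dots,A_\ell$ such that, for every client $c$, some $A_i\cap R_c$ consists of a single message, and this message is in $T_c$. A sum scheme is valid over every field.

A $\rho$-approximation algorithm outputs a number between $\beta(\ch)$ and $\rho\beta(\ch)$. Our hardness results apply to this weak notion, while our algorithm outputs an actual scheme.

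\subsection{Decodable messages and chains}
Give the messages independent uniform values, measure entropy to the base $q$, and put
\[
f(S)=H(X\mid b_{\cv\setminus S}).
\]
Then $f$ is nondecreasing and $0\leq f\leq\ell$.

\begin{lemma}\label{lem:rank}
Let $v$ be decodable in $S$, and let $S'\subseteq S$. If $v\in S'$, then $v$ is decodable in $S'$. If $v\notin S'$, then $f(S')\leq f(S)-1$.
\end{lemma}
\begin{proof}
The first claim holds because $b_{\cv\setminus S'}$ includes $b_{\cv\setminus S}$. For the second,
\[
f(S)=H(X,b_v\mid b_{\cv\setminus S})=1+f(S\setminus\{v\})\geq 1+f(S').\qedhere
\]
\end{proof}

For a decoding choice $d$, a \textit{chain} of length $L$ is a sequence of clients $c_1,\dots,c_L$ such that the messages $d(c_i)$ are distinct and $d(c_j)\in R_{c_i}$ whenever $i\leq j$. The chain \textit{ends at} $d(c_L)$. The next lemma is the acyclic subgraph bound of \cite{BBJK,NTZ}, which also underlies the PICOD converses in \cite{LT,OVK,TSK}.

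\begin{lemma}\label{lem:chain}
If every decoding choice for $\cp$ has a chain of length $L$, then $\beta(\cp)\geq L$.
\end{lemma}
\begin{proof}
Take a scheme of length $\ell$ and a chain for its decoding choice. Let $S_i=\{d(c_i),\dots,d(c_L)\}\subseteq R_{c_i}$ and $S_{L+1}=\emptyset$. By Lemma \ref{lem:rank}, $d(c_i)$ is decodable in $S_i$, and so $f(S_i)\geq f(S_{i+1})+1$. Thus $\ell\geq f(S_1)\geq L$.
\end{proof}

\subsection{Label Cover and a second-moment bound}
A \textit{Label Cover} instance consists of a bipartite graph $(U,W,E)$ without isolated vertices, a probability distribution $\nu$ with support $E$, an alphabet $\Sigma$, and a map $\pi_{uw}:\Sigma\to\Sigma$ for each edge. A labeling $\alpha:U\cup W\to\Sigma$ satisfies $uw$ if $\pi_{uw}(\alpha(u))=\alpha(w)$. The \textit{value} of the instance is the largest $\nu$-measure of edges satisfied by one labeling.

\begin{fact}\label{fact:lc}
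In each of the following settings, a polynomial-time reduction maps satisfiable 3SAT formulas to Label Cover instances of value $1$, and unsatisfiable formulas to instances of value at most $\varepsilon$.
\begin{itemize}
\item[(a)] \cite{AS,ALMSS,Raz} $\varepsilon>0$ is any constant, and $|\Sigma|$ depends only on $\varepsilon$.
\item[(b)] \cite[Corollary 1.4]{DS} $\varepsilon=(\log N)^{-C}$, where $C>0$ is any constant, $N$ is the size of the instance, and $|\Sigma|\leq N$.
\end{itemize}
\end{fact}

The formulation in \cite{DS} allows partial maps and parallel edges, which can be removed as follows. Discard each label of $u\in U$ on which an incident map is undefined or two parallel edges disagree, and replace it by a duplicate of a remaining label. This preserves value $1$ and does not increase the value. Parallel edges can then be merged. If some vertex has no label left, the formula is unsatisfiable, and we output any instance of small value, such as a star with distinct constant maps. We use $N$ only as an upper bound on $|E|$ and $|\Sigma|$, and by padding the formula we may assume that it is large.

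\begin{lemma}\label{lem:infl}
Let $(\xi_y)$ be pairwise independent random variables, each uniform on a set of size $s$. Let $\varphi$ be a random variable with values in $[0,1]$, and let $\theta>0$. Then at most $s/\theta^2$ indices $y$ satisfy $\big|\E[\varphi\mid\xi_y=i]-\E\varphi\big|>\theta$ for some $i$.
\end{lemma}
\begin{proof}
The variable $\psi_y=\E[\varphi\mid\xi_y]-\E\varphi$ is the orthogonal projection of $\varphi$ onto the space of mean-zero functions of $\xi_y$. These spaces are pairwise orthogonal, so $\sum_y\E\psi_y^2\leq\E\varphi^2\leq1$. Each index in question contributes more than $\theta^2/s$.
\end{proof}

\section{Forcing the Decoding Choices of Pliable Clients}
\label{sec:embed}
The main obstacle to a lower bound for PICOD is that a client may decode one of the messages that were put in its request-set as interference. In this section we show how to prevent this for all schemes of length up to the order of $\log^2n$.

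\begin{theorem}\label{thm:embed}
Let $D\geq2$ be an integer, and let $\cp$ be a restricted problem with at least one and at most $2^D$ clients. In time polynomial in $2^D$ and the size of $\cp$, one can construct a PICOD hypergraph $\ch$ with $n$ edges, $64^D\leq n\leq2^{520D}$, such that for every prime power $q$,
\[
\min\{\beta_q(\cp),\,D^2+1\}\leq\beta_q(\ch)\leq\beta_q(\cp).
\]
A sum scheme for $\cp$ gives a sum scheme of the same length for $\ch$.
\end{theorem}

\begin{example}
Let $D\geq4$. Let $\cp$ have $D^2$ messages, each demanded by one client with no side-information. Then $\beta(\ch)=\beta(\cp)=D^2=\Omega(\log^2n)$. In view of the $\mc O(\log^2 n)$ upper bound, the range $D^2$ in Theorem \ref{thm:embed} has the best possible order.
\end{example}

\subsection{A small family of sets that no short code can serve}
Consider the complete $64$-ary tree of depth $D$, with the root at depth $0$ and leaf set $\Lambda$. An \textit{antichain} is a set of nodes, none of which is a proper ancestor of another. For an antichain $A$, let $\Lambda(A)$ be the set of leaves at or below its nodes. Let $s(A)$ be the number of nodes that are proper ancestors of some node of $A$. Define
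\[
\mc F=\{\Lambda(A): A\text{ is a nonempty antichain with }s(A)\leq5D\}.
\]
To specify $A$, visit its proper ancestors in breadth-first order, and record for each child whether it lies in $A$, is a proper ancestor, or is neither. Hence $|\mc F|\leq3^{320D+1}$, and $\mc F$ can be listed in time $2^{\mc O(D)}$. Every single leaf forms a member of $\mc F$.

\begin{lemma}\label{lem:tree}
Let $X$ be an encoding of length $\ell\leq D^2$ of messages indexed by $\cv\times\Lambda$, and let $B\subseteq\cv$. Call a leaf \emph{good for $B$} if it lies in some $F\in\mc F$ such that no message is decodable in $B\times F$. Then fewer than $32^D$ leaves are not good for $B$.
\end{lemma}
\begin{proof}
Let $Y$ be the set of leaves that are not good, and assume $Y\neq\emptyset$. Give a node $w$ at depth $j$ the weight $\mu(w)=2^j|Y\cap\Lambda(\{w\})|$, and put $\mu(A)=\sum_{w\in A}\mu(w)$. Among the antichains with $\mu(A)>0$, choose $A$ to maximize
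\[
\Psi(A)=D\ln\mu(A)-2f\big(B\times\Lambda(A)\big)-\tfrac12s(A).
\]

\textit{Step 1: $s(A)\leq5D$.} Suppose that $s=s(A)>5D$. Order $A$ from left to right. Let $A'$ be the shortest initial segment with $s(A')\geq s/2$, and let $A''=A\setminus A'$. A node has at most $D$ proper ancestors, so $s(A')\leq s/2+D$. A node counted by both $s(A')$ and $s(A'')$ is a proper ancestor of the last node of $A'$. Therefore $s(A'')\leq s-s(A')+D\leq s/2+D$.

Replace $A$ by the heavier of $A'$ and $A''$. The $f$-term does not grow, so $\Psi$ increases by at least
\[
-D\ln2+\tfrac12(s/2-D)>(\tfrac34-\ln 2)D>0.
\]
This contradicts the choice of $A$.

\textit{Step 2: every $w\in A$ with $\mu(w)>\mu(A)/D$ is a leaf.} Otherwise replace $w$ by its $64$ children, whose total weight is $2\mu(w)$. The set $\Lambda(A)$ is unchanged and $s(A)$ grows by one. So $\Psi$ increases by at least $D\ln(1+1/D)-\frac12\geq\ln2-\frac12>0$.

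\textit{Step 3: some $w\in A$ has $\mu(w)>\mu(A)/D$.} By Step 1, $\Lambda(A)\in\mc F$. This set meets $Y$, so some message $(v,x)$ is decodable in $B\times\Lambda(A)$. Let $w\in A$ be the node at or above $x$, and suppose that $\mu(w)\leq\mu(A)/D$. Delete $w$ from $A$. The weight stays positive, $s(A)$ does not grow, and $f(B\times\Lambda(A))$ drops by at least $1$ by Lemma \ref{lem:rank}. So $\Psi$ increases by at least $2+D\ln(1-1/D)\geq2-2\ln2>0$, again a contradiction.

A leaf has weight at most $2^D$, so Steps 2 and 3 give $\mu(A)<D2^D$. Comparing $A$ with the antichain that consists of the root, we obtain
\[
D\ln|Y|-2\ell\leq\Psi(A)<D\ln(D2^D).
\]
Hence $|Y|<D2^De^{2\ell/D}\leq(4e^2)^D<32^D$.
\end{proof}

\subsection{Proving Theorem \ref{thm:embed}}
\begin{proof}
The messages of $\ch$ are indexed by $\cv\times\Lambda$. For every client $c$ of $\cp$, every $F\in\mc F$ and every $x\in F$, we include the request-set
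\[
Q(c,F,x)=\big(T_c\times\{x\}\big)\cup\big((R_c\setminus T_c)\times F\big).
\]
There are at most $2^D\cdot 64^D\cdot3^{320D+1}\leq2^{520D}$ such sets. For a fixed $c$, the $64^D$ sets $Q(c,\{x\},x)$ are distinct.

\textit{Achievability:} Apply a scheme for $\cp$, with decoding choice $d$, to the symbols $\hat b_v=\sum_{x\in\Lambda}b_{(v,x)}$. The client $Q(c,F,x)$ knows $\hat b_v$ for all $v\notin R_c$, so it recovers $\hat b_{d(c)}$. Since $d(c)\in T_c$, it knows every summand of $\hat b_{d(c)}$ except $b_{(d(c),x)}$, and it recovers this message. A sum scheme is turned into a sum scheme.

\textit{Converse:} Take a scheme for $\ch$ of length $\ell\leq D^2$. Apply Lemma \ref{lem:tree} to each of the at most $2^D$ sets $R_c\setminus T_c$. Fewer than $2^D\cdot32^D=|\Lambda|$ leaves are excluded in total, so some leaf $x$ is good for all of these sets.

Fix $c$, and choose $F\in\mc F$ containing $x$ such that no message is decodable in $(R_c\setminus T_c)\times F$. Some message is decodable in $Q(c,F,x)$. By Lemma \ref{lem:rank}, it cannot lie in $(R_c\setminus T_c)\times F$. So it lies in $T_c\times\{x\}$, and by the same lemma it is decodable in $R_c\times\{x\}\subseteq Q(c,F,x)$. Setting all messages outside $\cv\times\{x\}$ to zero therefore gives a scheme for $\cp$ of length $\ell$.
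\end{proof}

\section{The Approximation Threshold in the Number of Clients}
\label{sec:n}
We now come to our first hardness result.

\begin{theorem}\label{thm:n}
There is an absolute constant $c>0$ such that, given a PICOD hypergraph $\ch$ with $n$ edges, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item $\ch$ has a sum scheme of length $8$, so that $\beta_q(\ch)\leq8$ for every $q$.
\item $\beta(\ch)\geq c\log^2n$.
\end{itemize}
\end{theorem}

Together with the $\mc O(\log^2n)$ algorithm of \cite{SF16}, this gives the following.

\begin{corollary}
If $\mathrm P\neq\mathrm{NP}$, the best ratio within which $\beta(\ch)$ can be approximated in polynomial time is $\Theta(\log^2n)$.
\end{corollary}

By Theorem \ref{thm:embed}, it suffices to obtain a large enough gap for restricted problems. Our clients will split the messages according to a function of the projected label. This device goes back to the set cover reduction of Lund and Yannakakis \cite{LY}, and bounded independence was used to keep a reduction of this kind small in \cite{GL16}. We use three copies of the device. The chain lengths obtained from the copies will multiply, as they do in lexicographic products of index coding problems \cite{BKL}.

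\subsection{A restricted problem built from Label Cover}
Let $r\geq2$ be an integer and $L=r^3$. Put $\delta_1=1$. For $j=1,2,3$, let $M_j$ be the least power of two with
\begin{equation}\label{eq:M}
M_j\geq\big(108\,r^5/\delta_j^3\big)^2,\qquad\text{and put}\qquad\delta_{j+1}=\frac{\delta_j}{4M_j}.
\end{equation}
Then $M_j\leq r^{C}$ for $j=1,2,3$, where $C$ is an absolute constant.

Fix a Label Cover instance. For each $j$ we use two standard families of functions, with members counted with multiplicity.
\begin{itemize}
\item $\mc S_j$ is a pairwise independent family of maps $\Sigma\to[M_j]$, of size at most $4\max\{|\Sigma|,M_j\}^2$. One can take truncated affine maps over a field of characteristic two.
\item $\mc B_j$ is a family of $M_j^{r+1}$ maps $[M_j]\to\{0,1\}$ whose values at any $r+1$ points are independent and uniform. One can take the first bit of the polynomials of degree at most $r$ over $\mathbb F_{M_j}$.
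\end{itemize}
For $u\in U^3$ and $w\in W^3$, write $u\sim w$ if $u_jw_j\in E$ for $j=1,2,3$.

The messages of the restricted problem $\cp$ are the triples $(u,a,\kappa)\in U^3\times\Sigma^3\times\{0,1\}^3$. There is a client $c=(u,w,\sigma,h)$ for all $u\sim w$, $\sigma\in\mc S_1\times\mc S_2\times\mc S_3$ and $h\in\mc B_1\times\mc B_2\times\mc B_3$. For $u'\sim w$ and $a\in\Sigma^3$, set
\[
y_j(u',a)=\sigma_j\big(\pi_{u'_jw_j}(a_j)\big)\in[M_j],\qquad
\chi_c(u',a)=\big(h_j(y_j(u',a))\big)_{j=1}^3\in\{0,1\}^3.
\]
Note that the function $y_j$ depends on the client only through $w$ and $\sigma$. The sets of the client are
\begin{align*}
T_c&=\{(u,a,\chi_c(u,a)):a\in\Sigma^3\},\\
R_c&=T_c\cup\{(u',a,\kappa):u'\sim w,\ a\in\Sigma^3,\ \kappa\neq\chi_c(u',a)\}.
\end{align*}

\begin{lemma}\label{lem:yes}
If the Label Cover instance has value $1$, then $\cp$ has a sum scheme of length $8$.
\end{lemma}
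\begin{proof}
Let $\alpha$ satisfy all edges, and apply it coordinatewise to triples. For $\kappa\in\{0,1\}^3$, let $A_\kappa=\{(u',\alpha(u'),\kappa):u'\in U^3\}$. Given a client $c=(u,w,\sigma,h)$, put $\kappa=\big(h_j(\sigma_j(\alpha(w_j)))\big)_{j=1}^3$. Then $\chi_c(u',\alpha(u'))=\kappa$ for every $u'\sim w$. Hence $A_\kappa\cap R_c$ consists of the single message $(u,\alpha(u),\kappa)$, which is in $T_c$.
\end{proof}

\subsection{Finding long chains}
\begin{lemma}\label{lem:no}
If the Label Cover instance has value at most $r^{-C}$, then $\beta(\cp)\geq r^3$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:chain}, it is enough to derive a contradiction from a decoding choice $d$ that has no chain of length $L$.

\textit{Step 1: short lists.} Fix $u\in U^3$. A message $(u,a,\kappa)$ can be chosen only by a client $c$ whose first component is $u$. For such a client, $R_c$ contains all messages with first component $u$. So any clients that choose distinct messages of this form make up a chain, and fewer than $L$ such messages are chosen. We can thus fix a list $a^1(u),\dots,a^L(u)\in\Sigma^3$ that contains $a$ whenever some $(u,a,\kappa)$ is chosen.

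\textit{Step 2: choosing $w$ and $\sigma$.} Draw three independent edges $u_jw_j$ from $\nu$. Draw $u'$ independently from the conditional distribution of $u$ given $w$. We claim that for all $i,i'\in[L]$ and $j\in[3]$,
\begin{equation}\label{eq:coll}
\Pr\Big[\pi_{u_jw_j}\big(a^i(u)_j\big)=\pi_{u'_jw_j}\big(a^{i'}(u')_j\big)\Big]\leq r^{-C}\leq\frac1{M_j}.
\end{equation}
To see this, condition on $(u_k,w_k,u'_k)$ for both $k\neq j$. These are independent of $(u_j,w_j,u'_j)$. Now $u_j\mapsto a^i(u)_j$ is a labeling of $U$. Label each $w_j\in W$ at random, by drawing $u'_j$ given $w_j$ and taking $\pi_{u'_jw_j}(a^{i'}(u')_j)$. The conditional probability of the event in \eqref{eq:coll} is the expected measure of the satisfied edges, which is at most the value. This proves \eqref{eq:coll}.

For given $w$ and $\sigma$, and for $y\in[M_j]$, define
\[
p_j(y)=\Pr_{u\mid w}\big[y_j(u,a^i(u))=y\text{ for some }i\in[L]\big].
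\]
Then
\[
\sum_yp_j(y)^2\leq\sum_{i,i'}\Pr_{u,u'\mid w}\big[y_j(u,a^i(u))=y_j(u',a^{i'}(u'))\big].
\]
Average over $w$ and a uniform $\sigma$. By \eqref{eq:coll} and the pairwise independence of $\mc S_j$, the right side has mean at most $2L^2/M_j$. So we can fix $w$ and $\sigma$ with $\sum_jM_j\sum_yp_j(y)^2\leq6L^2$. In particular,
\begin{equation}\label{eq:spread}
p_j(y)\leq3L/\sqrt{M_j}\qquad\text{for all }j\in[3],\ y\in[M_j].
\end{equation}

From now on we consider only clients with these $w$ and $\sigma$. A random client has $u$ distributed conditionally on $w$, and has $h_1,h_2,h_3$ uniform, all four being independent. If $d(c)=(u,a,\kappa)$, we write $y_j(c)=y_j(u,a)$. Since $d(c)\in T_c$, we have $\kappa_j=h_j(y_j(c))$. By \eqref{eq:spread}, for any fixed $h$ and $y$, the probability over $u$ that $y_j(c)=y$ is at most $3L/\sqrt{M_j}$.

\textit{Step 3: building the chain.} We prove the following by downward induction on $j$.

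\textit{Claim:} Let $j\in[4]$, and fix $h_1,\dots,h_{j-1}$. Every set $\mc X$ of clients with these components, whose probability over $(u,h_j,\dots,h_3)$ is at least $\delta_j$, contains a chain of length $r^{4-j}$.

The case $j=1$, with $\mc X$ the set of all clients under consideration, gives the desired contradiction. The case $j=4$ holds because $\mc X$ is nonempty.

Let $j\leq3$ and $\delta=\delta_j$. For $g\in\mc B_j$, let $\varphi(g)$ be the probability of $\mc X$ given $h_j=g$. Starting from $\mc G_0=\mc B_j$, we choose for $i=1,\dots,r$ a function $g^i\in\mc G_{i-1}$ and a point $y^i\in[M_j]\setminus\{y^1,\dots,y^{i-1}\}$, and we set
\[
\mc G_i=\{g\in\mc G_{i-1}:g(y^i)\neq g^i(y^i)\}.
\]
The choices will have two properties.
\begin{itemize}
\item[(i)] The mean of $\varphi$ on $\mc G_i$ is at least $\delta\big(1-\frac i{2r}\big)$.
\item[(ii)] $\mc X$ contains a chain $\mc C_i$ of length $r^{3-j}$, all of whose clients have $h_j=g^i$ and $y_j(c)=y^i$.
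\end{itemize}
Property (i) holds for $i=0$. Consider step $i$. The family $\mc G_{i-1}$ is defined by prescribing at most $r-1$ values. So for a uniform $g\in\mc G_{i-1}$, the remaining values $g(y)$ are uniform and pairwise independent.

Let $I$ consist of $y^1,\dots,y^{i-1}$, together with every other $y$ for which prescribing a value of $g(y)$ changes the mean of $\varphi$ on $\mc G_{i-1}$ by more than $\delta/(2r)$. By Lemma \ref{lem:infl}, $|I|\leq r+8r^2/\delta^2\leq9r^2/\delta^2$. Conditionally on $h_j\in\mc G_{i-1}$, a random client is in $\mc X$ with probability at least $\delta/2$. By \eqref{eq:M}, it has $y_j(c)\in I$ with probability at most
\[
\frac{9r^2}{\delta^2}\cdot\frac{3r^3}{\sqrt{M_j}}\leq\frac\delta4.
\]
By averaging, there are $g^i\in\mc G_{i-1}$ and $y^i\notin I$ such that
\[
\Pr\big[c\in\mc X\text{ and }y_j(c)=y^i\ \big|\ h_j=g^i\big]\geq\frac{\delta}{4M_j}=\delta_{j+1}.
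\]
The claim for $j+1$ now gives (ii), and $y^i\notin I$ gives (i).

Finally, list the chains in the order $\mc C_r,\mc C_{r-1},\dots,\mc C_1$. Let $c\in\mc C_i$ and $c'\in\mc C_k$ with $k<i$, and write $d(c')=(u',a,\kappa)$. Then $\kappa_j=g^k(y^k)$, whereas coordinate $j$ of $\chi_c(u',a)$ is $g^i(y^k)$. These bits differ because $g^i\in\mc G_k$. Hence $d(c')\in R_c\setminus T_c$, and in particular $d(c')\neq d(c)$. The list is therefore a chain of length $r^{4-j}$. This proves the claim and the lemma.
\end{proof}

\subsection{Proving Theorem \ref{thm:n}}
\begin{proof}
Apply Fact \ref{fact:lc}(b) with the constant $C$ above, and let $r=\lceil(\log N)^{3/4}\rceil$. For large $N$ we have $r\leq\log N$, so an unsatisfiable formula gives value at most $r^{-C}$. Moreover, $|\mc S_j|\leq4N^2$ and $|\mc B_j|\leq r^{C(r+1)}=N^{o(1)}$. Thus $\cp$ has at most $N^{10}$ clients and can be constructed in polynomial time.

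Apply Theorem \ref{thm:embed} with $D=\lceil10\log N\rceil$. This produces a PICOD hypergraph $\ch$ in time polynomial in $N$. If the formula is satisfiable, then $\ch$ has a sum scheme of length $8$ by Lemma \ref{lem:yes}. Otherwise, for large $N$, Lemma \ref{lem:no} gives $\beta(\cp)\geq(\log N)^{9/4}>D^2$. Therefore
\[
\beta(\ch)>D^2\geq(\log n)^2/520^2.\qedhere
\]
\end{proof}

\section{The Approximation Threshold in the Maximum Degree}
\label{sec:delta}
By \cite[Theorem 1 and Algorithm 1]{TSK}, a sum scheme of length at most $\Delta(\ch)$ can always be found in polynomial time. In this section we show that it is hard to do better, and we determine the best ratio for large fixed degree.

\begin{theorem}\label{thm:delta}
Fix an integer $\Delta\geq3$. Given a PICOD hypergraph $\ch$ with $\Delta(\ch)\leq\Delta$, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item $\ch$ has a sum scheme of length $2$.
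\item $\beta_q(\ch)=\Delta$ for every $q$.
\end{itemize}
\end{theorem}

In a nested collection in the sense of \cite{TSK}, each edge above the last level contains two disjoint edges of the next level. Every level then adds one to the degree and one to the length of a forced chain. Our construction also adds one level at a time, but it lets each new client choose among several copies of the previous levels. If the formula is satisfiable, the choices can be coordinated so that two transmissions suffice. If it is not, many of the choices must extend a chain.

\subsection{Rainbow colorings}
The copies available to a new client are described by the following lemma. It is a weak form of the hardness of rainbow coloring proved by Guruswami and Lee \cite{GL18}. Since we allow sets of any constant size, there is a short proof, which we include.

\begin{lemma}\label{lem:rainbow}
For every integer $s\geq2$ and every $\delta\in(0,1)$, there are an integer $k$, a constant $\gamma>0$, and a polynomial-time algorithm as follows. Given a 3SAT formula, it outputs a set $Z$ and a family $\mc K$ of nonempty subsets of $Z$, each of size at most $k$. Repeated members of $\mc K$ are regarded as distinct. There are probability measures on $Z$ and on $\mc K$ with these properties.
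\begin{itemize}
\item[(a)] Each member of $\mc K$ has measure at most $\gamma/(2|Z|)$.
\item[(b)] If the formula is satisfiable, some coloring $\rho:Z\to[s]$ takes all $s$ values on every $K\in\mc K$.
\item[(c)] If the formula is unsatisfiable, then for every $Y\subseteq Z$ of measure at least $\delta$, the members of $\mc K$ contained in $Y$ have total measure at least $\gamma$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply Fact \ref{fact:lc}(a) with $\varepsilon=\delta^4/(2048s)$. Put $k=s|\Sigma|$ and $\gamma=(\delta/4)^{k+1}$. Let $Z$ consist of the pairs $(w,g)$ with $w\in W$ and $g:\Sigma\to[s]$. Its measure draws $w$ from the marginal of $\nu$ and $g$ uniformly. For $u\in U$, let $\nu_u$ be the same measure, except that $w$ is drawn conditionally on $u$. For $a\in\Sigma$ and $i\in[s]$, let
\[
Z(u,a,i)=\{(w,g):uw\in E,\ g(\pi_{uw}(a))=i\}.
\]
To generate a member of $\mc K$, draw $u$ from the marginal of $\nu$. Then, independently for each pair $(a,i)$, draw one element from $\nu_u$ conditioned on $Z(u,a,i)$. There are polynomially many outcomes, because $k$ is a constant. We repeat each outcome $\lceil2|Z|/\gamma\rceil$ times and divide its measure equally among the repetitions. This gives (a).

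For (b), let $\alpha$ satisfy all edges, and put $\rho(w,g)=g(\alpha(w))$. The element drawn for the pair $(\alpha(u),i)$ has color $i$.

For (c), note that the set $U'=\{u:\nu_u(Y)\geq\delta/2\}$ has measure at least $\delta/2$. Call $u\in U'$ \textit{unbalanced} if $\nu_u(Y\mid Z(u,a,i))<\delta/4$ for some $(a,i)$. Let $\varphi_w(g)$ be the indicator of $(w,g)\in Y$, and let
\[
I(w)=\big\{y\in\Sigma:\ \big|\E[\varphi_w\mid g(y)=i]-\E\varphi_w\big|>\delta/8\text{ for some }i\big\}.
\]
By Lemma \ref{lem:infl}, $|I(w)|\leq64s/\delta^2$.

Let $u$ be unbalanced, with witness $(a,i)$. Conditioning $\nu_u$ on $Z(u,a,i)$ does not change the distribution of $w$, so
\[
\E_{w\mid u}\Big[\E\varphi_w-\E[\varphi_w\mid g(\pi_{uw}(a))=i]\Big]>\delta/4.
\]
It follows that $\Pr_{w\mid u}[\pi_{uw}(a)\in I(w)]\geq\delta/8$. Label each unbalanced $u$ by its witness $a$, and label each $w$ with $I(w)\neq\emptyset$ by a uniform element of $I(w)$. If the unbalanced vertices have measure $p$, the satisfied edges have expected measure at least $p\delta^3/(512s)$. This is at most $\varepsilon$, so $p\leq\delta/4$.

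The remaining vertices of $U'$ have measure at least $\delta/4$. For each of them, all $k$ draws land in $Y$ with probability at least $(\delta/4)^k$. This proves (c).
\end{proof}

\subsection{Proving Theorem \ref{thm:delta}}
The next proposition strengthens both cases of the theorem so that they can be proved by induction.

\begin{proposition}\label{prop:levels}
For every $j\geq1$ there are an integer $t_j$, a constant $\theta_j\in(0,1]$, and a polynomial-time algorithm that maps a 3SAT formula to a PICOD hypergraph $\ch_j$, with a probability measure on its message set $\cv_j$, such that the following hold.
\begin{itemize}
\item[(a)] $\Delta(\ch_j)\leq j$.
\item[(b)] If the formula is satisfiable, then $\cv_j$ can be partitioned into classes $I_1,\dots,I_{t_j}$, possibly empty, with the following property. For each $p$ there is a sum scheme $(A_p,B_p)$ for $\ch_j$ such that $|R\cap A_p|=1$ for every request-set $R$ that meets $I_p$.
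\item[(c)] If the formula is unsatisfiable, then for every decoding choice, the messages at which some chain of length $j$ ends have measure at least $\theta_j$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\ch_1$ have one message and one client, with $t_1=\theta_1=1$. Given $\ch_j$, apply Lemma \ref{lem:rainbow} to the same formula, with $s=t_j+1$ and $\delta=\theta_j/2$.

\textit{Construction:} For each $z\in Z$ and $v\in\cv_j$, the hypergraph $\ch_{j+1}$ has a \textit{plain} message $(\bot,z,v)$, and a message $(K,z,v)$ for each $K\in\mc K$ that contains $z$. The messages with a given $z$ form \textit{copy $z$}. There are two kinds of clients.
\begin{itemize}
\item For $z\in Z$ and a client $R$ of $\ch_j$, the \textit{old} client $(z,R)$ requests all messages of copy $z$ whose last coordinate lies in $R$.
\item For $K\in\mc K$ and $v\in\cv_j$, the \textit{new} client $(K,v)$ has request-set $\{(K,z,v):z\in K\}$.
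\end{itemize}
Each message belongs to at most $j$ old clients and at most one new client, which gives (a). The measure on $\cv_{j+1}$ is the distribution of $(K,z,v)$, where $K$ and $v$ are drawn independently from their measures and $z$ is uniform in $K$. The construction has polynomial size.

\textit{Proof of (b):} Put $t_{j+1}=t_js$. For $(p,i)\in[t_j]\times[s]$, the class $(p,i)$ consists of the messages with $v\in I_p$ and $\rho(z)=i$. Fix such a class, and fix a bijection $\tau:[t_j]\to[s]\setminus\{i\}$. Define sets $A$ and $B$ as follows.
\begin{itemize}
\item If $\rho(z)=i$, put $(\bot,z,v)$ in $A$ for $v\in A_p$, and in $B$ for $v\in B_p$.
\item If $\rho(z)=\tau(p')$, exchange the roles: put $(\bot,z,v)$ in $B$ for $v\in A_{p'}$, and in $A$ for $v\in B_{p'}$.
\item For each new client $(K,v)$, with $v\in I_{p'}$, pick one $z\in K$ of color $\tau(p')$ and put $(K,z,v)$ in $A$.
\end{itemize}
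Every new client contains exactly one message of $A$.

Consider an old client $(z,R)$ with $\rho(z)=i$. In copy $z$, only plain messages belong to $A$ or $B$. So the client contains $|R\cap A_p|$ messages of $A$ and $|R\cap B_p|$ messages of $B$, and it is satisfied. If it meets the class $(p,i)$, then $R$ meets $I_p$, and the client contains exactly one message of $A$.

Now consider an old client $(z,R)$ with $\rho(z)=\tau(p')$. It does not meet the class $(p,i)$. If $|R\cap A_{p'}|=1$, it contains exactly one message of $B$. Otherwise, $|R\cap B_{p'}|=1$ and $R\cap I_{p'}=\emptyset$. Every non-plain message of $A$ in copy $z$ has its last coordinate in $I_{p'}$, so in this case the client contains exactly one message of $A$. Thus $(A,B)$ is the required scheme.

\textit{Proof of (c):} Let $d$ be a decoding choice for $\ch_{j+1}$. For each $z$, taking the last coordinate of $d(z,R)$ defines a decoding choice $d_z$ for $\ch_j$. For $v\in\cv_j$, let $Y_v$ be the set of those $z$ for which $d_z$ has a chain of length $j$ ending at $v$. By induction, the mean over $v$ of the measure of $Y_v$ is at least $\theta_j$. So the messages $v$ for which $Y_v$ has measure at least $\theta_j/2$ themselves have measure at least $\theta_j/2$. Fix such a $v$.

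For each $z\in Y_v$, fix a chain $R_1,\dots,R_j$ for $d_z$ that ends at $v$. Then $(z,R_1),\dots,(z,R_j)$ is a chain for $d$, which we call $\mc C_z$. It ends at $(K_z,z,v)$ for some $K_z\in\mc K\cup\{\bot\}$. By Lemma \ref{lem:rainbow}(a) and (c), the members $K\subseteq Y_v$ that differ from every $K_z$ have measure at least $\gamma/2$.

Take such a $K$, and write $d(K,v)=(K,z,v)$, so that $z\in Y_v$. This message belongs to every client of $\mc C_z$, because $v$ lies in each of $R_1,\dots,R_j$. It differs from the first $j-1$ messages of $\mc C_z$ in its last coordinate, and from the final one because $K\neq K_z$. So appending $(K,v)$ to $\mc C_z$ gives a chain of length $j+1$ that ends at $(K,z,v)$. Since $|K|\leq k$, property (c) holds with $\theta_{j+1}=\theta_j\gamma/(4k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:delta}]
Take $\ch=\ch_\Delta$. For a satisfiable formula, Proposition \ref{prop:levels}(b) gives a sum scheme of length $2$. For an unsatisfiable formula, Proposition \ref{prop:levels}(c) and Lemma \ref{lem:chain} give $\beta_q(\ch)\geq\Delta$. Equality holds by \cite[Theorem 1]{TSK}.
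\end{proof}

\begin{remark}
The converse arguments in Theorems \ref{thm:n} and \ref{thm:delta} use no algebraic structure, and they do not need $\ell$ to be an integer. They apply to messages from any finite alphabet of size $q\geq2$, with the length defined as the base-$q$ logarithm of the number of codewords. Both gaps therefore also hold for vector codes of any block length.
\end{remark}

\subsection{An algorithm that meets the ratio $\Delta/2$}
When $\beta(\ch)\geq2$, the greedy algorithm of \cite{TSK} already has ratio at most $\Delta/2$. It remains to treat $\beta(\ch)=1$. This holds exactly when some set of messages meets every request-set once \cite[Proposition 8]{LT}, \cite{TSK}. In that case the following linear system is feasible:
\begin{equation}\label{eq:lp}
0\leq x_v\leq 1\quad(v\in\cv),\qquad\sum_{v\in R}x_v=1\quad\text{for every request-set }R.
\end{equation}

We use two known results.
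\begin{itemize}
\item \textit{Beck--Fiala rounding} \cite{BeckFiala}: If $\Delta(\ch)\leq\Delta$, the coordinates of a rational vector indexed by $\cv$ can be rounded up or down to integers, in polynomial time, so that the sum over each edge changes by at most $\Delta$.
\item \textit{The deterministic local lemma} (a special case of \cite[Theorem 1.4]{MT}): Suppose that each event in a family is determined by a bounded number of independent variables with bounded ranges. Suppose also that, for a constant $m\geq2$, each event shares variables with fewer than $m$ others and has probability at most $1/(2em)$. Then an outcome avoiding all the events can be found in deterministic polynomial time.
\end{itemize}

\begin{theorem}\label{thm:alg}
Fix $\Delta\geq2$. If $\Delta(\ch)\leq\Delta$ and \eqref{eq:lp} is feasible, then a sum scheme for $\ch$ of length $\lceil10\ln\Delta+15\rceil$ can be found in deterministic polynomial time.
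\end{theorem}
\begin{proof}
Solve \eqref{eq:lp}, and round $2\Delta x$ to a nonnegative integer vector $y$ with $\Delta\leq\sum_{v\in R}y_v\leq3\Delta$ for every $R$. Let $\ell=\lceil10\ln\Delta+15\rceil$. Put each message $v$ in each of the sets $A_1,\dots,A_\ell$ independently, with probability $p_v=y_v/(4\Delta)$.

For a request-set $R$, the sum $p=\sum_{v\in R}p_v$ lies in $[\frac14,\frac34]$. Hence
\[
\Pr[|A_i\cap R|=1]=\sum_{v\in R}p_v\prod_{v'\in R\setminus\{v\}}(1-p_{v'})\geq p(1-p)\geq\tfrac3{16}.
\]
The event that no $A_i$ meets $R$ exactly once thus has probability at most
\[
(13/16)^\ell\leq e^{-\ell/5}\leq e^{-3}\Delta^{-2}\leq\frac1{2e\cdot3\Delta^2}.
\]
This event depends only on the at most $3\Delta$ messages of $R$ with $y_v>0$. So it shares variables with fewer than $3\Delta^2$ other such events. The local lemma, with $m=3\Delta^2$, now yields the scheme.
\end{proof}

\begin{corollary}
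For every fixed $\Delta\geq128$, PICOD on hypergraphs of maximum degree at most $\Delta$ has a polynomial-time $\frac\Delta2$-approximation algorithm. For every fixed $\Delta\geq3$, no ratio smaller than $\frac\Delta2$ is achievable in polynomial time, unless $\mathrm P=\mathrm{NP}$.
\end{corollary}
\begin{proof}
If \eqref{eq:lp} is feasible, use Theorem \ref{thm:alg}, and note that $\lceil10\ln\Delta+15\rceil\leq\Delta/2$ for all $\Delta\geq128$. Otherwise $\beta(\ch)\geq2$, and the greedy algorithm of \cite{TSK} gives length at most $\Delta\leq\frac\Delta2\beta(\ch)$. The second statement follows from Theorem \ref{thm:delta}.
\end{proof}

\section{Discussion}
\label{sec:disc}
Assuming P${}\neq{}$NP, we have shown that the approximation threshold of PICOD is $\Theta(\log^2n)$ in the number of clients, and exactly $\Delta/2$ for every fixed maximum degree $\Delta\geq128$. The case $\Delta=3$ of Theorem \ref{thm:delta} shows that testing for a scheme of length $2$ is NP-hard already at maximum degree $3$, which answers the question on this test in \cite{TSK}.

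The results also limit what structural converses can achieve. Let $\lambda(\ch)\leq\beta(\ch)$ be any integer-valued lower bound for which the statement $\lambda(\ch)\geq k$ has a certificate that can be checked in polynomial time. The nesting number is an example, the certificate being a nested collection. Unless NP${}={}$coNP, there are problems with arbitrarily large $n$ for which $\lambda(\ch)\leq8$ and $\beta(\ch)\geq c\log^2n$. Under the same assumption, for every $\Delta\geq3$ there are problems with $\lambda(\ch)\leq2$ and $\beta(\ch)=\Delta(\ch)=\Delta$. Indeed, if either statement failed, our reductions would give short certificates of unsatisfiability.

Several questions remain. For $3\leq\Delta<128$, our results place the threshold between $\Delta/2$ and $\Delta$ but do not determine it. We do not know whether the constant $8$ in Theorem \ref{thm:n} can be lowered to $2$, or whether the length $\mc O(\log\Delta)$ in Theorem \ref{thm:alg} is the best that can be found efficiently when $\beta(\ch)=1$. The thresholds for the variant in which each client demands $t$ messages are also not addressed here.

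\end{document}
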